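# Elementary Proofs for the Functional Central Quantile Subspace, with Rates under Explicit Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Christou, Solea, Wang and Song proposed a dimension reduction method for conditional quantiles with functional predictors. We prove their two population theorems by one dimension count, under the original hypotheses. We derive their rate for the candidate operator from one vector identity, assuming a centered predictor with fourth moments, a slope in the range of the covariance operator, and an initial slope estimate with error $O_p(n^{-1/5})$. Under regularity and accuracy conditions on the smoothing step, a counting argument gives the same rate for the complete procedure, if the covariance has finite rank or the least squares step has a ridge penalty. These conditions replace the original supplementary assumptions. Some restriction is unavoidable: in a smooth infinite-dimensional example, the unpenalized estimator diverges.

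*Key words and phrases:* conditional quantiles, dimension reduction, functional data analysis, Tikhonov regularization.

## 1. Introduction

Sufficient dimension reduction summarizes a random function by a few linear functionals that retain its information about a response. Ferré and Yao (2003) did this by sliced inverse regression, and Li and Song (2022) gave an operator formulation with convergence rates. For recent work on rates, see Chen, Tian, Huang, Lin and Liu (2023) and Choi, Tang and Li (2026).

For conditional quantiles with vector predictors, methods were developed by Luo, Li and Yin (2014), Kong and Xia (2014), and Christou (2020). The last of these regresses a fitted quantile on the predictor and then iterates. Christou, Solea, Wang and Song (preprint), hereafter CSWS, adapted this approach to functional data. Their Theorems 2 and 3 are the population basis of the method. Their Theorem 4 states that the estimated candidate operator satisfies

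$$\|\widehat M-M\|=O_p(n^{-1/2}\epsilon_n^{-2})+O(\epsilon_n^{1/2}),\qquad n^{-1/4}\prec\epsilon_n\prec1, \tag{1.1}$$

where $\epsilon_n$ is a regularization parameter and $a_n\prec b_n$ means $a_n/b_n\to0$.

This paper makes three simplifications. First, a dimension count proves both population theorems without the projection formula in Theorem 1 of CSWS. Second, $\widehat M$ is a finite sum of rank-one operators, so its error reduces to one identity between vectors. Under moment and smoothness conditions, an initial slope with error $O_p(n^{-1/5})$ is then enough for (1.1), and no root-$n$ expansion is needed. Third, for a compactly supported index and under regularity conditions, we bound the fitted quantiles by applying Bernstein's inequality to four sums. The closest result, by Guerre and Sabbah (2012), uses a bias analysis, a Bahadur representation and bracketing entropy. Our argument avoids these tools, and it also covers boundary points and an estimated index.

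The population theorems are proved at full strength. The rate theorem is **not** proved verbatim, for two reasons. It invokes Assumptions S1–S6 of a supplement that was not available to us, so we state our own conditions and cannot compare them, or our proofs, with that supplement. Moreover, the theorem needs correction unless those assumptions exclude the two examples in Section 4.2. In one, the unpenalized estimator diverges in infinite dimensions. In the other, a consistent but slow preliminary reduction violates (1.1).

Section 2 fixes notation, Section 3 describes the subspace and its estimator, and Section 4 gives the asymptotic results. All proofs are in the Supplementary Material that follows.

## 2. Basics on Hilbert space and dimension reduction

Let $Y$ be a real response and $X$ a random element of a separable real Hilbert space $\mathscr H$, such as a direct sum of function spaces. Write $(f\otimes g)x=\langle g,x\rangle f$. For operators, $\|\cdot\|$ is the operator norm.

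**Assumption 1.** $E\|X\|^2<\infty$.

Let $\Sigma$ be the covariance operator of $X$ and $\mathscr H_0=\overline{\operatorname{ran}}(\Sigma)$. Then $X-EX\in\mathscr H_0$ almost surely, and $\Sigma$ is injective on $\mathscr H_0$. Negative powers of $\Sigma$ refer to its restriction to $\mathscr H_0$.

Fix $\tau\in(0,1)$ and put $Q=\inf\{y:P(Y\le y\mid X)\ge\tau\}$. Consider the bounded operators $L_\tau$ from $\mathscr H$ to a Euclidean space such that

$$Y\perp\!\!\!\perp Q\mid L_\tau X. \tag{2.1}$$

The *$\tau$th functional central quantile subspace* $\mathscr S$ is the intersection of the spaces $\operatorname{ran}(L_\tau^*)$. As in CSWS, the intersection is assumed to be attained, and $L_\tau$ now denotes an operator that attains it.

Also, $L:\mathscr H\to\mathbb R^d$ denotes a bounded operator with $Y\perp\!\!\!\perp X\mid LX$. Thus $Q=g(Z)$, where $Z=LX$ and $g(Z)$ is the $\tau$th quantile of $Y$ given $Z$.

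## 3. The $\tau$th functional central quantile subspace

### 3.1 Population Level

**Assumption 2.** $E(X\mid L_\tau X)=\Lambda L_\tau X$ for a linear map $\Lambda:\operatorname{ran}(L_\tau)\to\mathscr H$.

A least squares slope is determined only modulo $\ker(\Sigma)$, so all slopes are taken in $\mathscr H_0$. The following result contains Theorems 2 and 3 of CSWS.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $EQ^2<\infty$, then $E(Q-a-\langle b,X\rangle)^2$ has a unique minimizer $(\alpha,\beta)$ in $\mathbb R\times\mathscr H_0$, and $\beta\in\mathscr S$.*

*(b) If $b\in\mathscr S$, then $E(\langle b,X\rangle X)\in\Sigma\mathscr S$.*

The condition in (a) only says that the criterion is finite. The proof also shows that $\mathscr S\subseteq\mathscr H_0$, so Assumption 4 of CSWS holds automatically.

From now on, let $EX=0$ and fix an integer $m\ge0$. The predictors then lie in $\mathscr H_0$, so we may replace $\mathscr H$ by $\mathscr H_0$. The iteration $b_0=\beta$, $b_j=E(\langle b_{j-1},X\rangle X)$ of CSWS gives $b_j=\Sigma^j\beta$. Their candidate operator is $\Sigma^{-1/2}(\sum_{j=0}^m b_j\otimes b_j)\Sigma^{-1/2}$. It is defined when $\beta\in\operatorname{ran}(\Sigma^{1/2})$, and extends continuously to

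$$M=\sum_{j=0}^m f_j\otimes f_j,\qquad f_j=\Sigma^{-1/2}b_j. \tag{3.1}$$

### 3.2 Sample Level

Let $(X_u,Y_u)$, $u=1,\dots,n$, be independent copies of $(X,Y)$, and let $E_n$ denote the sample average. Put

$$\bar X=E_nX,\qquad \widetilde\Sigma=E_n(X\otimes X),\qquad \widehat\Sigma=\widetilde\Sigma-\bar X\otimes\bar X.$$

Given an estimate $\widehat L$ of $L$, possibly from the same data, set $\widehat Z_u=\widehat LX_u$. The fitted quantile $\widehat Q_u$ is the first coordinate of any minimizer $(q,\mathbf s)$ of

$$\sum_{k=1}^n\rho_\tau\{Y_k-q-\mathbf s^\top(\widehat Z_k-\widehat Z_u)\}\,K\!\left(\frac{\widehat Z_k-\widehat Z_u}{h}\right), \tag{3.2}$$

where $\rho_\tau(y)=y\{\tau-1(y<0)\}$, $K$ is a kernel, and $h=h_n$ is a bandwidth. The initial slope $\widehat\beta$ is the second component of a minimizer $(a,b)$ of

$$E_n(\widehat Q-a-\langle b,X\rangle)^2+\lambda\|b\|^2. \tag{3.3}$$

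CSWS take $\lambda=0$. Their sample iteration gives $\widehat b_j=\widetilde\Sigma^j\widehat\beta$, so their estimator (4.8) is

$$\widehat M=\sum_{j=0}^m\widehat f_j\otimes\widehat f_j,\qquad \widehat f_j=(\widehat\Sigma+\epsilon_nI)^{-1/2}\widehat b_j. \tag{3.4}$$

## 4. Asymptotic Theory

### 4.1 Convergence rates

**Assumption 3.** $EX=0$, $E\|X\|^4<\infty$, $EQ^2<\infty$, and $\beta=\Sigma w$ for some $w\in\mathscr H$.

The last condition is automatic when $\Sigma$ has finite rank. The next assumption concerns only the smoothing step.

**Assumption 4.**

(i) The support $\mathcal Z$ of $Z$ is compact and convex with nonempty interior. On it, $Z$ has a density bounded above and away from zero.

(ii) Given $Z$, the error $e=Y-Q$ has a density bounded above and away from zero on a fixed neighborhood of $0$, uniformly in $Z$.

(iii) For some $s\in(0,2]$ and some bounded $\dot g:\mathcal Z\to\mathbb R^d$,
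$$|g(z')-g(z)-\dot g(z)^\top(z'-z)|\le C|z'-z|^s,\qquad z,z'\in\mathcal Z.$$

(iv) $K$ is nonnegative, Lipschitz, and bounded away from zero on the unit ball. Also, $K(t)+|\nabla K(t)|\le C\exp(-2|t|)$ almost everywhere.

(v) $\max_u|\widehat Z_u-Z_u|=O_p(\kappa_n)$, and
$$r_n:=h^s+\frac{\kappa_n}{h}+\left(\frac{\log n}{nh^d}\right)^{1/2}\longrightarrow0.$$

Part (iv) admits the Gaussian kernel used by CSWS.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $n^{-1/4}\prec\epsilon_n\prec1$. Then $\widehat M$ is consistent and*

$$\|\widehat M-M\|=O_p(n^{-1/2}\epsilon_n^{-2})+O(\epsilon_n^{1/2})$$

*in each of the following cases.*

*(a) In (3.4), $\widehat\beta$ is any estimator with $\|\widehat\beta-\beta\|=O_p(n^{-1/5})$.*

*(b) $\Sigma$ has finite rank, $\widehat\beta$ is given by (3.3) with $\lambda=0$, and Assumption 4 holds with $r_n=O(n^{-1/10})$.*

*(c) $\Sigma$ has any rank, $\widehat\beta$ is given by (3.3) with $\lambda=\epsilon_n$, and Assumption 4 holds with $r_n=O(n^{-3/10})$.*

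**Remark 1.** In (a), the condition $\beta\in\operatorname{ran}(\Sigma)$ serves only to bound the deterministic regularization bias. It can be replaced by $\beta\in\operatorname{ran}(\Sigma^{1/2})$ together with any condition that makes this bias $O(\epsilon_n^{1/2})$.

**Remark 2.** For $s=2$ and a sufficiently accurate $\widehat L$, the condition on $r_n$ can be met when $d\le15$ in (b), and when $d\le2$ in (c). We do not claim that these thresholds are sharp. Without them, the proof gives, for every $d$,

- $O_p(r_n)+O(\epsilon_n^{1/2})$ in (b);
- $O_p(r_n\epsilon_n^{-1}+n^{-1/2}\epsilon_n^{-3/2})+O(\epsilon_n^{1/2})$ in (c), provided $r_n\prec\epsilon_n$.

The next result gives the eigenvalue and eigenfunction rates of Corollary 1 and Theorem 5 of CSWS under our conditions.

**Corollary 1.** *Under the conditions of Theorem 2, let $\mu>0$ be a simple eigenvalue of $M$ with unit eigenfunction $\eta$. Let $(\widehat\mu,\widehat\eta)$ be the corresponding pair for $\widehat M$, with $\langle\widehat\eta,\eta\rangle\ge0$. Then $|\widehat\mu-\mu|$ and $\|\widehat\eta-\eta\|$ obey the bound (1.1).*

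*Suppose also that $n^{-1/5}\prec\epsilon_n$, that $\beta\in\operatorname{ran}(\Sigma^{3/2})$, and that either case (b) holds or $\|\widehat\beta-\beta\|=O_p(n^{-1/4})$. Then $\widehat v=(\widehat\Sigma+\epsilon_nI)^{-1/2}\widehat\eta$ and $v=\Sigma^{-1/2}\eta$ satisfy*

$$\|\widehat v-v\|=O_p(n^{-1/2}\epsilon_n^{-5/2})+O(\epsilon_n^{1/2}).$$

### 4.2 Why restrictions are needed

In infinite dimensions, unpenalized least squares typically interpolates the fitted quantiles. The consequence resembles the inconsistency of kernel interpolation (Rakhlin and Zhai, 2018; Yang, 2025).

**Proposition 1.** *Let Assumptions 2–4 hold and $\epsilon_n\to0$. Suppose that $X_1,\dots,X_n$ are almost surely linearly independent for every $n$, and that $\operatorname{var}(Q-\langle\beta,X\rangle)>0$. Then, for any choice of minimizer of (3.3) with $\lambda=0$, $\|\widehat M-M\|\to\infty$ in probability.*

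**Example 1.** Let $\{\phi_i\}_{i\ge1}$ be an orthonormal basis, let the $U_i$ be independent and uniform on $[-1,1]$, and let $\varepsilon$ be an independent standard normal variable. Put

$$X=\sum_{i\ge1}2^{-i}U_i\phi_i,\qquad Y=U_1+U_1^2+\varepsilon.$$

Here $\mathscr S=\operatorname{span}\{\phi_1\}$. Indeed, if a finite-rank reduction omits $\phi_1$, its kernel contains a finite combination of the $\phi_i$ involving $\phi_1$, and $Q$ varies in that direction.

Take $\widehat LX=LX=U_1$, a Gaussian kernel and $h=n^{-1/5}$. The predictor is bounded, $E(X\mid U_1)=U_1\phi_1/2$, and $\beta=2\phi_1$ is an eigenfunction of $\Sigma$. Proposition 1 applies, so finite rank cannot be dropped from Theorem 2(b).

**Example 2.** Let $X$ be uniform on the unit sphere of $\mathbb R^3$, with first coordinate $X^{(1)}$. Let $Y=X^{(1)}+\varepsilon$, with $\varepsilon$ as above, and $\tau=1/2$. Take the consistent reduction

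$$\widehat L=\langle\ell_n,\cdot\rangle,\qquad \ell_n=(\cos\vartheta_n,\sin\vartheta_n,0),\qquad \vartheta_n=1/\log n.$$

With a Gaussian kernel, $\lambda=0$ and $h=\epsilon_n=n^{-1/5}$, we have $\|\widehat M-M\|\ge1/\log n$ with probability tending to one. Thus consistency of $\widehat L$ alone does not give (1.1).

## Supplementary Material

Throughout, $c$ and $C$ are positive nonrandom constants that may change from line to line.

### Proof of Theorem 1

Put $W=L_\tau X$. We begin with two consequences of the definition of $\mathscr S$.

*First, $\mathscr S\subseteq\mathscr H_0$.* Let $\Pi$ be the projection onto $\mathscr H_0$. Since $L_\tau\Pi X-W$ is almost surely constant, $L_\tau\Pi$ satisfies (2.1). Hence $\mathscr S\subseteq\operatorname{ran}(\Pi L_\tau^*)\subseteq\mathscr H_0$.

*Second, $Q$ is a function of $W$.* Let $F_y=P(Y\le y\mid X)$, so that $\{Q\le y\}=\{F_y\ge\tau\}$. By (2.1),

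$$P(Y\le y\mid W)=E(F_y\mid Q,W).$$

The right side is at least $\tau$ on $\{Q\le y\}$ and less than $\tau$ on its complement. So $\{Q\le y\}\in\sigma(W)$, up to a null set, for every rational $y$.

Now condition on $W$, as in Li and Duan (1989), Cook and Li (2002), and Christou (2020). For any square-integrable function $U$ of $W$,

$$E(UX)=\Lambda E(UW)\in\operatorname{ran}(\Lambda).$$

Taking $U=\langle b,X-EX\rangle$ with $b\in\mathscr S$ gives $\Sigma\mathscr S\subseteq\operatorname{ran}(\Lambda)$. Since $\Sigma$ is injective on $\mathscr S$,

$$\dim\Sigma\mathscr S=\dim\mathscr S=\dim\operatorname{ran}(L_\tau)\ge\dim\operatorname{ran}(\Lambda).$$

Therefore $\operatorname{ran}(\Lambda)=\Sigma\mathscr S$.

Taking $U=\langle b,X\rangle$ proves (b). Taking $U=Q-EQ$ shows that the normal equation $\Sigma\beta=E\{(Q-EQ)X\}$ has a solution in $\mathscr S$. This solution is unique in $\mathscr H_0$, which proves (a). ∎

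### Two lemmas

Write $\epsilon=\epsilon_n$ and

$$A=\Sigma+\epsilon I,\quad \widehat A=\widehat\Sigma+\epsilon I,\quad f_j^\epsilon=A^{-1/2}b_j,\quad \delta=\|\widehat\Sigma-\Sigma\|+\|\widetilde\Sigma-\Sigma\|.$$

Under Assumption 3, $\delta=O_p(n^{-1/2})$, because $E\|\widetilde\Sigma-\Sigma\|_{\rm HS}^2\le E\|X\|^4/n$ and $E\|\bar X\|^2=E\|X\|^2/n$.

**Lemma 1.** *Suppose that $\beta\in\operatorname{ran}(\Sigma^{1/2})$, $\delta\le1$, and $A,\widehat A\ge\omega I$ for some $\omega\in(0,1]$. Then, for $j\le m$,*

$$\|\widehat f_j-f_j^\epsilon\|\le CT,\qquad T:=\omega^{-1/2}\|\widehat\beta-\beta\|+\omega^{-1}\delta.$$

*If $\beta=\Sigma w$, then also $\|f_j^\epsilon-f_j\|\le C\epsilon^{1/2}$.*

*Proof.* With $D=A^{1/2}-\widehat A^{1/2}$, we have the identity

$$\widehat f_j-f_j^\epsilon=\widehat A^{-1/2}\,(\widehat b_j-b_j+Df_j^\epsilon). \tag{S.1}$$

Here $\|\widehat A^{-1/2}\|\le\omega^{-1/2}$ and $\|f_j^\epsilon\|\le\|f_j\|$. Telescoping $\widetilde\Sigma^j-\Sigma^j$ gives $\|\widehat b_j-b_j\|\le C(\|\widehat\beta-\beta\|+\delta)$.

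The bound on $D$ is classical (van Hemmen and Ando, 1980), and we prove it by an eigenvector argument of the kind used by Powers and Størmer (1970). Both square roots equal $\epsilon^{1/2}I$ plus a compact self-adjoint operator. So $D$ has a unit eigenvector $y$ with eigenvalue $\pm\|D\|$. Since $A-\widehat A=A^{1/2}D+D\widehat A^{1/2}$,

$$\delta\ge|\langle y,(A-\widehat A)y\rangle|=\|D\|\,\langle y,(A^{1/2}+\widehat A^{1/2})y\rangle\ge2\omega^{1/2}\|D\|.$$

Substitution in (S.1) proves the first claim. The second follows from

$$f_j-f_j^\epsilon=(\Sigma^{1/2}-\Sigma A^{-1/2})\Sigma^jw$$

and the inequality $0\le x^{1/2}-x(x+\epsilon)^{-1/2}\le\epsilon^{1/2}$ for $x\ge0$. ∎

The next lemma is not needed for Theorem 2(a). Localization by convexity is standard (Hjort and Pollard, 1993), and the split (S.2) is a derivative form of the identity of Knight (1998).

**Lemma 2.** *Under Assumption 4, $\Delta:=\max_u|\widehat Q_u-Q_u|=O_p(r_n)$.*

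*Proof.* Write $r=r_n$ and $N=nh^d$, and let $n$ be large. For a given $u$, put

$$t_k=\frac{Z_k-Z_u}{h},\quad \widehat t_k=\frac{\widehat Z_k-\widehat Z_u}{h},\quad H_k=\exp(-|t_k|),\quad \psi_k=1(e_k\le0)-\tau.$$

Let $J(t)=K(t)(1,t)\in\mathbb R^{d+1}$. By (v), we may work on an event of probability arbitrarily close to one on which $|\widehat t_k-t_k|\le Cr$ for all $k,u$. There, (iv) gives

$$|J(\widehat t_k)|\le CH_k,\qquad |J(\widehat t_k)-J(t_k)|\le CrH_k.$$

By (iii), the remainder $\gamma_k=g(Z_k)-g(Z_u)-\dot g(Z_u)^\top(\widehat Z_k-\widehat Z_u)$ satisfies

$$|\gamma_k|\le\bar\gamma_k:=C_1r(1+|t_k|^2)$$

for a constant $C_1$.

*Step 1: Convexity.* In the variable $\theta=(q-g(Z_u),\,h\{\mathbf s-\dot g(Z_u)\})$, criterion (3.2) is the convex function

$$\sum_kK(\widehat t_k)\,\rho_\tau\{e_k+\gamma_k-\theta^\top(1,\widehat t_k)\}.$$

Let $R=\Gamma r$, where $\Gamma$ is a large constant on which no other constant will depend. For a unit vector $\nu$, put $x_k=\nu^\top(1,\widehat t_k)$. Along the ray through $\nu$, a subgradient at $R\nu$ is

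$$S=\nu^\top\sum_kJ(\widehat t_k)\psi_k+\sum_kK(\widehat t_k)\zeta_k, \tag{S.2}$$

where $\zeta_k=x_k\{1(e_k\le Rx_k-\gamma_k)-1(e_k\le0)\}$. If $S>0$ for all $u$ and $\nu$, then every minimizer has $|\theta|\le R$, and so $\Delta\le R$. Considering the two signs of $x_k$ shows that

$$\zeta_k\ge-|x_k|\,1(|e_k|\le\bar\gamma_k). \tag{S.3}$$

*Step 2: A cube of positive terms.* Shrink a ball inside $\mathcal Z$ toward $Z_u$. By convexity, $\{t:|t|\le1/2,\ Z_u+ht\in\mathcal Z\}$ contains a ball $B(t_0,2c_1)$, with $c_1>0$ fixed.

The maximum of $|\nu^\top(1,t)|$ over $B(t_0,c_1)$ is positive and continuous in $(\nu,t_0)$. By compactness, it is at least $3c_0$ for a fixed $c_0\in(0,c_1]$. Within distance $c_0$ of a maximizer, we therefore have $\pm\nu^\top(1,t)\ge2c_0$ for one choice of sign.

Partition $\mathbb R^d$ into a nonrandom grid of cubes of diameter $c_0h$. For each $u$ and $\nu$, we have found a cube $\mathcal C\subseteq\mathcal Z$ and a sign such that $Z_k\in\mathcal C$ implies

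$$\pm x_k\ge c_0,\qquad K(\widehat t_k)\ge c,\qquad \bar\gamma_k\le2C_1r.$$

If $\Gamma\ge4C_1/c_0$, it follows that

$$K(\widehat t_k)\zeta_k\ge cc_0\quad\text{whenever } Z_k\in\mathcal C\text{ and }0<\pm e_k<c_0R/2. \tag{S.4}$$

*Step 3: Four sums.* With probability tending to one, the following hold for all $u$, all grid cubes $\mathcal C\subseteq\mathcal Z$, and both signs:

$$\sum_kH_k\le CN,\qquad \Big|\sum_kJ(t_k)\psi_k\Big|\le CNr,\qquad \sum_kH_k1(|e_k|\le\bar\gamma_k)\le CNr,$$

$$\#\{k:Z_k\in\mathcal C,\ 0<\pm e_k<c_0R/2\}\ge cNR-CNr.$$

Note that none of these sums involves $\widehat L$ or $\nu$. In the first three, condition on observation $u$ and discard its term, which is $O(1)=o(Nr)$. By (i) and (ii), the four means are, respectively, at most $CN$, zero, at most $CNr$, and at least $cNR$. Each sum has independent bounded terms with total variance at most $CN$.

Bernstein's inequality bounds the probability of a deviation larger than $x$, in any coordinate, by $2\exp\{-cx^2/(N+x)\}$. Since $Nr^2\ge\log n$ and $r\le1$, this is at most $2n^{-3}$ when $x$ is a large multiple of $Nr$. There are $O(n)$ sums, so a union bound proves the claim.

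*Step 4: Conclusion.* By the first two sums, the first term of (S.2) is at least $-CNr$. By (S.3), (S.4) and the last two sums, the second term is at least $cNR-CNr$. Hence $S\ge Nr(c\Gamma-C)>0$ for large $\Gamma$. ∎

**Remark 3.** The lemma also holds for a data-driven bandwidth $\widehat h$ with $\widehat h/h+h/\widehat h=O_p(1)$. Define $\widehat t_k$ using $\widehat h$, and define $t_k$ using the multiple of $h/n$ nearest to $\widehat h$. This adds $O_p\{1/(nh)\}=O_p(r)$ to $|\widehat t_k-t_k|$, and the union bound now covers $O(n^2)$ sums.

### Proof of Theorem 2

We have $\|x\otimes x-y\otimes y\|\le\|x-y\|(2\|y\|+\|x-y\|)$. By (3.1), (3.4) and Lemma 1, it is therefore enough to show that

$$T\le O_p(n^{-1/2}\epsilon^{-2})+O(\epsilon^{1/2}), \tag{S.5}$$

since the right side is $o_p(1)$. For $V\ge0$ and $0<p<1$, the weighted arithmetic–geometric mean inequality gives

$$Vn^{-p/2}\epsilon^{(1-5p)/2}\le V^{1/p}n^{-1/2}\epsilon^{-2}+\epsilon^{1/2}. \tag{S.6}$$

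*Case (a).* Take $\omega=\epsilon$. Then $T=O_p(n^{-1/5}\epsilon^{-1/2}+n^{-1/2}\epsilon^{-1})$, and (S.6) with $p=2/5$ gives (S.5).

*Cases (b) and (c).* Put $G=\widehat\Sigma+\lambda I$. In (b), let $\omega$ be the smaller of $1$ and half the least eigenvalue of $\Sigma$ on $\mathscr H_0$. In (c), let $\omega=\epsilon$. In both cases $G,A,\widehat A\ge\omega I$ with probability tending to one.

With $\xi=Q-\langle\beta,X\rangle$, the normal equation of (3.3) reads

$$G(\widehat\beta-\beta)=E_n\{(\widehat Q-Q)(X-\bar X)\}+E_n\{\xi(X-\bar X)\}-\lambda\Sigma w.$$

By Cauchy–Schwarz, the inner product of the first term with any $y$ is at most $\Delta\|G^{1/2}y\|$. Its image under $G^{-1}$ thus has norm at most $\Delta\omega^{-1/2}$.

For the second term, $E(\xi X)=0$ by the population normal equation. Also $E(\xi^2\|X\|^2)<\infty$, since $Q$ is bounded and $E\|X\|^4<\infty$. Hence

$$\|E_n\{\xi(X-\bar X)\}\|=O_p(n^{-1/2}). \tag{S.7}$$

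For the third, writing $\Sigma=\widehat\Sigma+(\Sigma-\widehat\Sigma)$ gives $\|\lambda G^{-1}\Sigma w\|\le(\lambda+\delta)\|w\|$. Lemma 2 now yields

$$T\le O_p(r_n\omega^{-1}+n^{-1/2}\omega^{-3/2})+\lambda\omega^{-1/2}\|w\|.$$

This gives the bounds in Remark 2. It also gives (S.5), by (S.6) with $p=1/5$ in (b) and $p=3/5$ in (c). ∎

### Proof of Corollary 1

For compact positive semi-definite operators, $|\widehat\mu-\mu|\le\|\widehat M-M\|$. For a simple eigenvalue with aligned signs, $\|\widehat\eta-\eta\|\le C\|\widehat M-M\|$, where $C$ depends only on the spectral gap (Bosq, 2000, Lemmas 4.2 and 4.3). This proves the first claim.

Put $w_j=\Sigma^{-1}b_j\in\operatorname{ran}(\Sigma^{1/2})$. The eigenvalue equations give

$$\widehat v=\sum_j\frac{\langle\widehat f_j,\widehat\eta\rangle}{\widehat\mu}\,\widehat A^{-1}\widehat b_j,\qquad v=\sum_j\frac{\langle f_j,\eta\rangle}{\mu}\,w_j.$$

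By the first claim, Lemma 1 and (S.5), the scalar coefficients converge at the rate (1.1). For the vectors,

$$\widehat A^{-1}\widehat b_j-w_j=\widehat A^{-1}\{\widehat b_j-b_j+(\Sigma-\widehat\Sigma)A^{-1}b_j\}-\epsilon A^{-1}w_j.$$

The last term is $O(\epsilon^{1/2})$, and $\|A^{-1}b_j\|\le\|w_j\|$. In case (b), the first term is $O_p(n^{-1/10})$, which obeys (1.1) by (S.6). Otherwise its norm is $Vn^{-1/4}\epsilon^{-1}$ with $V=O_p(1)$, and this is at most $V^2n^{-1/2}\epsilon^{-5/2}+\epsilon^{1/2}$. ∎

### Proof of Proposition 1

By linear independence, every minimizer interpolates: $\widehat Q_u=\widehat\alpha+\langle\widehat\beta,X_u\rangle$ for all $u$. Taking the sample covariance with $\xi$ gives

$$\operatorname{cov}_n(\xi,\widehat Q)=\langle\widehat\beta,E_n\{\xi(X-\bar X)\}\rangle.$$

By Lemma 2, the left side converges in probability to $\operatorname{cov}(\xi,Q)=\operatorname{var}(\xi)>0$. Then (S.7) forces $\|\widehat\beta\|\to\infty$ in probability. Finally,

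$$\|\widehat M\|\ge\|\widehat f_0\|^2\ge\|\widehat\beta\|^2/\|\widehat A\|,$$

and $\|\widehat A\|=O_p(1)$. ∎

### Proof for Example 2

The variable $Z'=\langle\ell_n,X\rangle$ is uniform on $[-1,1]$. By symmetry, the median of $Y$ given $Z'$ is $Z'\cos\vartheta_n$. The pair $(Z',Y)$ satisfies Assumption 4 with $s=2$, no index error, and constants independent of $n$. The proof of Lemma 2 depends on the law only through these constants, so

$$\max_u|\widehat Q_u-Z_u'\cos\vartheta_n|=O_p(n^{-1/3}).$$

Since $\Sigma=I/3$, it follows that $\widehat\beta=\ell_n\cos\vartheta_n+O_p(n^{-1/3})$. With $c_m=\sum_{j=0}^m3^{1-2j}\ge3$ and $\beta=(1,0,0)$,

$$\widehat M=c_m\widehat\beta\otimes\widehat\beta+O_p(n^{-1/5}),\qquad M=c_m\beta\otimes\beta.$$

The $(1,2)$ entry of $\widehat M-M$ is therefore $c_m\cos^3\vartheta_n\sin\vartheta_n+O_p(n^{-1/5})$. This exceeds $1/\log n$ with probability tending to one. ∎

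## References

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Chen, R., Tian, S., Huang, D., Lin, Q., and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Choi, C. F., Tang, Y., and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Christou, E. (2020). Central quantile subspace. *Statistics and Computing* **30**, 677–695.

Christou, E., Solea, E., Wang, S., and Song, J. (preprint). Sufficient dimension reduction for the conditional quantiles of functional data. *Statistica Sinica*, doi:10.5705/ss.202024.0211.

Cook, R. D., and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics* **30**, 455–474.

Ferré, L., and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–488.

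Guerre, E., and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28**, 87–129.

Hjort, N. L., and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics* **26**, 755–770.

Kong, E., and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *The Annals of Statistics* **42**, 1657–1688.

Li, B., and Song, J. (2022). Dimension reduction for functional data based on weak conditional moments. *The Annals of Statistics* **50**, 107–128.

Li, K.-C., and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

Luo, W., Li, B., and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *The Annals of Statistics* **42**, 382–412.

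Powers, R. T., and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* **16**, 1–33.

Rakhlin, A., and Zhai, X. (2018). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. arXiv:1812.11167.

van Hemmen, J. L., and Ando, T. (1980). An inequality for trace ideals. *Communications in Mathematical Physics* **76**, 143–148.

Yang, Y. (2025). Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.
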